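# When does a uniform prior on ordered normal means improve the estimation of entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordering of normal means is commonly built into a Bayesian analysis by restricting the uniform prior to the ordered set. We determine when this improves the estimation of Shannon entropy if the populations share an unknown variance. For two ordered populations, the generalized Bayes estimator dominates the best affine equivariant estimator at every sample size and under a general convex loss. At any given sample size, half-spaces are the only convex cones for which this is true. For every other nontrivial cone, minimaxity also fails under each fixed smooth loss in large samples, and we obtain the leading term of the excess risk. In particular, under quadratic loss it fails for all but finitely many balanced designs with three or more ordered populations. With many ordered populations, $n$ observations from each and nearly equal means, the variance is asymptotically overestimated by the factor $n/(n-1)$, the reciprocal of the Neyman–Scott factor. Finally, for two populations, the highest posterior density interval of a given length has at least the coverage of the best equivariant interval of that length.

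## 1. Introduction

The Shannon entropy of a random vector $Y$ with density $f$ is $-E\ln f(Y)$. For $k$ independent normal populations with common variance $\sigma^2$, it equals $\frac k2(1+\ln 2\pi)+k\tau$, where $\tau=\ln\sigma$. Estimating the entropy therefore amounts to estimating $\tau$, with the means as nuisance parameters.

Stein [21] showed that the sample mean can be used to improve the usual estimator of a normal variance. Brewster and Zidek [2] obtained a smooth improvement, and Kubokawa [11] unified the two through an integral expression for the risk difference. Misra, Singh and Demchuk [15] applied such methods to entropy; see [10] for a recent development. The common scale of two populations with ordered means was studied in [5, 18, 22]. Mondal and Patra [16] considered the entropy in that model under a general convex loss. They obtained a non-smooth improved estimator which uses the direction of the ordering, and a smooth one which involves the sample means only through their absolute difference.

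The most direct Bayesian use of the ordering is to restrict the prior $d\mu\,d\sigma/\sigma$ to the ordered means. For estimating a normal mean with known variance under quadratic loss, restricting the uniform prior never increases the risk. Katz [8] proved this for a half-line and Hartigan [6] for every convex set with nonempty interior. Kubokawa [12] and Kubokawa and Strawderman [13] showed that it can fail for linear combinations of nonnegative means.

We ask whether restricting the uniform prior improves the estimator of the *entropy*, a parameter which is not itself restricted. To our knowledge, this question has not been considered before.

Suppose that samples of sizes $n_1,\dots,n_k$ are available. Put $X_i=\sqrt{n_i}\,\bar X_i$, and let $S^2$ be the pooled sum of squares. This is the case $p=k$, $m=\sum(n_i-1)$ of the model
$$X\sim N_p(\theta,\sigma^2I),\qquad S^2/\sigma^2\sim\chi^2_m,\qquad \theta\in K,$$
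where $X$ and $S$ are independent, $m\ge1$, and $K$ is a closed convex cone with nonempty interior.

We write $Z$ for a standard normal vector, $\gamma$ for its density and $\Phi$ for the univariate standard normal distribution function. For real $\nu>0$, $T_\nu$ is distributed as $\frac12\ln\chi^2_\nu$, with density $f_\nu(t)\propto\exp(\nu t-e^{2t}/2)$. We put $T=\ln(S/\sigma)\sim T_m$ and $W=X/S$.

The loss $L(\delta-\tau)$ is assumed to satisfy the following conditions.

- **(C1)** $L$ is strictly convex and continuously differentiable, with $L(0)=L'(0)=0$.
- **(C2)** $EL(T+c)<\infty$ for all $c$.

By convexity, $E|L'(T+c)|$ is then finite as well. The asymptotic results use a further condition, which implies (C2) for large $m$.

- **(C3)** $L''$ is continuous, $\kappa=L''(0)>0$, and $L''(t)\le Ce^{C|t|}$.

Here and below, $C$ denotes a constant which may change between occurrences. All three conditions hold for the quadratic loss $L_1(t)=t^2$ and for the linex loss $L_2(t)=e^{at}-at-1$ with $a\ne0$, $a>-m$.

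Let $d_\nu$ solve $EL'(T_\nu+d_\nu)=0$, and put $\rho_\nu=EL(T_\nu+d_\nu)$. The best affine equivariant estimator (BAEE) is $\delta_0=\ln S+d_m$, with constant risk $\rho_m$. It is minimax when $\theta$ is unrestricted [9].

By Theorem 1 of Marchand and Strawderman [14], it remains minimax on any subset whose images under a sequence of group elements increase to the whole parameter space. This applies here, since $K-jv\uparrow\mathbb R^p$ as $j\to\infty$ for $v$ interior to $K$. Thus an estimator is minimax exactly when its risk never exceeds $\rho_m$.

**Lemma 1.1.** *Let $M(x)=P(x+Z\in K)$. The generalized Bayes estimator for the prior $1_K(\theta)\,d\theta\,d\sigma/\sigma$ is $\delta_K=\ln S+\phi(W)$, where $\phi(w)$ is the unique root $c$ of*
$$E\big[L'(T+c)\,M(we^T)\big]=0.\tag{1.1}$$

*Proof:* After integrating out $\theta$, the posterior density of $t=\ln s-\tau$ is proportional to $f_m(t)M(we^t)$. The left side of (1.1) is therefore a positive multiple of the derivative of the posterior risk of $\ln s+c$. It is continuous and strictly increasing in $c$, and it takes both signs by monotone convergence. ∎

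For $K=\mathbb R^p$ we recover $\delta_0$. Our main result covers all other cones.

**Theorem 1.2.** *Let $K\ne\mathbb R^p$.*

1. *If $K$ is a half-space, then $\delta_K$ dominates $\delta_0$ and is minimax, for every $m\ge1$ and every loss satisfying (C1) and (C2).*
2. *If $K$ is not a half-space, then for every $m\ge1$, $\delta_K$ is not minimax under $L_2$ for all sufficiently large $a$.*
3. *If $K$ is not a half-space, then for every loss satisfying (C1) and (C3), $\delta_K$ is not minimax for all sufficiently large $m$.*

Part 1 is proved in Section 2. Section 3 proves parts 2 and 3 and applies them to partially ordered means. Section 4 treats a growing number of populations, and Section 5 treats interval estimation. Section 6 contains concluding remarks. One limit computation is deferred to the Appendix.

## 2. Improved estimation of $\tau$ for two populations

When $K$ is a half-space, only the coordinate of $X$ normal to its boundary enters $\delta_K$. We may therefore take $p=1$, $\theta\ge0$ and $M=\Phi$, and by equivariance $\sigma=1$. In the model of [16] this corresponds to $m=2n-2$ and $W=\sqrt{n/2}\,(\bar X_2-\bar X_1)/S$.

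We use the following standard sign lemma; compare Lemma 2.1 of [11].

**Lemma 2.1.** *Let $g>0$ satisfy $E[L'(T+c)g(T)]=0$. If $r$ is strictly increasing and $gr$ is bounded, then $E[L'(T+c)g(T)r(T)]>0$. The inequality is reversed if $r$ is strictly decreasing.*

*Proof:* Replacing $r(T)$ by $r(T)-r(-c)$ leaves the expectation unchanged and gives an integrand of constant sign. ∎

This lemma shows that $\phi(w)>d_m$ for $w<0$ and $\phi(w)<d_m$ for $w>0$. Also $\phi(0)=\phi(\infty)=d_m$. Hence $\phi$ is not monotone, and the sufficient conditions of [11], which require monotonicity, do not apply. We shall instead decompose the risk difference over the level sets
$$I_c=\begin{cases}\{w:\phi(w)<c\},&c<d_m,\\ \{w:\phi(w)>c\},&c>d_m.\end{cases}$$

**Lemma 2.2.** *For $c<d_m$, the set $I_c$ is empty or equals $(w_1,w_2)$ with $0<w_1<w_2<\infty$. For $c>d_m$, it equals $(-\infty,w_1)$ with $w_1<0$. In both cases,*
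$$E_0[L'(T+c);\,W\in I_c]=0.$$

*Proof:* Put
$$N_c(w)=E[L'(T+c)\Phi(we^T)]=E_0[L'(T+c);\,W\le w].$$
By (1.1), $N_c(w)$ has the sign of $c-\phi(w)$. Moreover $N_c(-\infty)=0$, and $N_c(\infty)=2N_c(0)$ has the sign of $c-d_m$.

Since $e^tf_m(t)\le Cf_m(t-1)$, we may differentiate under the expectation to get
$$\sqrt{2\pi}\,e^{w^2e^{-2c}/2}N_c'(w)=E\Big[L'(T+c)\,e^T\exp\big\{-\tfrac12w^2(e^{2T}-e^{-2c})\big\}\Big].$$
For every $T\ne-c$, the integrand is strictly decreasing in $w^2$. For $T<-c$ it tends to $-\infty$. Consequently there is a finite $w_c\ge0$ such that $N_c$ is strictly increasing on $(-w_c,w_c)$ and strictly decreasing on each of the two remaining half-lines.

Let $c<d_m$. Then $N_c<0$ on $(-\infty,0]$. On $[0,\infty)$ it starts at a negative value, increases up to $w_c$, and then decreases to a negative limit. So $I_c=\{N_c>0\}$ has the stated form.

Let $c>d_m$. Then $N_c>0$ on $[0,\infty)$. On $(-\infty,0]$ it first decreases from $0$ and then increases to a positive value. So $I_c=\{N_c<0\}$ has the stated form.

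In both cases $N_c$ vanishes at the two ends of $I_c$, which gives the last assertion. ∎

**Theorem 2.3.** *If $K$ is a half-space, the risk of $\delta_K$ equals $\rho_m$ on the boundary of $K$ and is strictly smaller in its interior.*

*Proof:* Put $D_\theta(c)=E_\theta[L'(T+c);W\in I_c]$. By Lemma 2.2, $D_0\equiv0$. For $\theta>0$ and nonempty $I_c$, define
$$r_c(t)=\frac{P_\theta(W\in I_c\mid T=t)}{P_0(W\in I_c\mid T=t)}=E\big[e^{\theta Z-\theta^2/2}\,\big|\,Z\in e^tI_c\big].\tag{2.1}$$
The conditional mean of a strictly increasing function of $Z$ over an interval increases when either endpoint moves to the right. By Lemma 2.2, $r_c$ is therefore strictly increasing for $c<d_m$ and strictly decreasing for $c>d_m$. Lemma 2.1, with $g(t)=P_0(W\in I_c\mid T=t)$, now gives
$$D_\theta(c)\ge0\quad(c<d_m),\qquad D_\theta(c)<0\quad(c>d_m).\tag{2.2}$$

Let $\phi_j$ be $\phi$ truncated to $[d_m-j,d_m+j]$. Since
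$$L(T+d_m)-L(T+\phi_j(W))=\int_{\phi_j(W)}^{d_m}L'(T+c)\,dc,$$
Fubini's theorem yields
$$\rho_m-E_\theta L(T+\phi_j(W))=\int_{d_m-j}^{d_m}D_\theta(c)\,dc-\int_{d_m}^{d_m+j}D_\theta(c)\,dc.\tag{2.3}$$
The right side is nonnegative, so $\delta_K$ has finite risk by Fatou's lemma. By convexity, $L(T+\phi_j(W))\le L(T+d_m)+L(T+\phi(W))$. We may thus let $j\to\infty$ by dominated convergence. The limit in (2.3) is zero for $\theta=0$, and it is positive for $\theta>0$ by (2.2). ∎

The estimator is explicit for the two standard losses. Let $F_\nu(w)=P(t_\nu\le\sqrt\nu\,w)$, where $t_\nu$ has Student's distribution, and let $\psi$ be the digamma function.

**Example 2.1.** Under $L_1$,
$$\delta_K=\ln S-\tfrac12\big[\ln2+\psi(m/2)\big]-\frac{\partial}{\partial\nu}\ln F_\nu(W)\Big|_{\nu=m}.$$

**Example 2.2.** Under $L_2$,
$$\delta_K=\ln S-\frac1a\ln\frac{2^{a/2}\,\Gamma((m+a)/2)}{\Gamma(m/2)}+\frac1a\ln\frac{F_m(W)}{F_{m+a}(W)}.$$

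## 3. Non-minimaxity under two or more restrictions

Let $q=p-\dim(K\cap-K)$. Then $q=0$ for $\mathbb R^p$, $q=1$ for a half-space, and $q\ge2$ otherwise. Write $R_m(K)$ for the risk of $\delta_K$ at $\theta=0$. It does not depend on $\sigma$, so we take $\sigma=1$.

The function $M$ is constant along $K\cap-K$. In studying $R_m(K)$ we may therefore discard those coordinates and assume that $p=q$ and that $K$ contains no line. The polar cone then has nonempty interior. So there are a closed ball $B$ of positive radius and an $\epsilon>0$ such that
$$w\cdot\eta\le-\epsilon|\eta|\qquad(w\in B,\ \eta\in K).\tag{3.1}$$

### 3.1 Fixed sample size

**Theorem 3.1.** *Let $q\ge2$ and $m\ge1$. Under $L_2$, $R_m(K)/\rho_m\to\infty$ as $a\to\infty$.*

*Proof:* By (1.1),
$$e^{a\phi(w)}=\frac{EM(we^T)}{E[e^{aT}M(we^T)]}.$$
At $\theta=0$, the density of $W$ given $T$ is $e^{qT}\gamma(we^T)$. Since $L_2(t)\ge\frac12e^{at}-1$, we obtain
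$$R_m(K)\ge\frac12\int_B EM(we^T)\;\frac{E[e^{(a+q)T}\gamma(we^T)]}{E[e^{aT}M(we^T)]}\,dw-1.\tag{3.2}$$
For $w\in B$ and $s>0$, (3.1) gives
$$M(sw)=\gamma(sw)\int_Ke^{sw\cdot\eta-|\eta|^2/2}\,d\eta\le Cs^{-q}\gamma(sw).$$
Hence, for $a>q$, the fraction in (3.2) is at least
$$\frac1C\,\frac{E[e^{(a+q)T}\gamma(we^T)]}{E[e^{(a-q)T}\gamma(we^T)]}=\frac1C\Big(\frac2{1+|w|^2}\Big)^{q}\,\frac{\Gamma(\frac{m+a+q}2)}{\Gamma(\frac{m+a-q}2)}\ge\frac1C\Big(\frac{a-q}{1+|w|^2}\Big)^q.$$
The factor $EM(we^T)$ is positive and does not involve $a$. Therefore $\liminf_{a\to\infty}a^{-q}R_m(K)>0$. On the other hand, $\rho_m=\ln Ee^{aT}-aET=O(a\ln a)$ by Stirling's formula. ∎

### 3.2 Fixed loss function

Put $u=\ln M$ and $H=\nabla^2u$. Let $E_x$ denote expectation when $\eta$ has the $N_p(x,I)$ distribution conditioned on $K$. Then
$$\nabla u(x)=E_x\eta-x,\qquad H(x)=\operatorname{Cov}_x(\eta)-I.$$
A convolution of log-concave functions is log-concave [19], so $u$ is concave. Thus $-I\preceq H\preceq0$, and $\nabla u$ grows at most linearly.

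Because $K$ is a cone, $\int_K\lambda^p\gamma(\lambda\eta-x)\,d\eta$ does not depend on $\lambda>0$. Differentiating at $\lambda=1$ gives
$$E_x|\eta|^2=p+x\cdot E_x\eta,\qquad\text{equivalently}\qquad\Delta u+|\nabla u|^2+x\cdot\nabla u=0.\tag{3.3}$$
This is the conic case of the relation behind Hartigan's theorem.

**Lemma 3.2.** *Under (C1) and (C3),*
$$\lim_{m\to\infty}\frac{8m^2}{\kappa}\big(R_m(K)-\rho_m\big)=Q(K):=E\big(|Z|^2-p+Z\cdot\nabla u(Z)\big)^2-2p.$$

*Proof:* See the Appendix.

The sign of $Q(K)$ is not apparent from this expression. The following identity settles it.

**Theorem 3.3.** *Let $\lambda_1(x),\dots,\lambda_p(x)\in[0,1]$ be the eigenvalues of $-H(x)$. Then*
$$Q(K)=E\sum_{i\ne j}\lambda_i(Z)\lambda_j(Z).\tag{3.4}$$
*Consequently $Q(K)\ge0$, with equality if and only if $K$ is a half-space or $\mathbb R^p$.*

*Proof:* We use Gaussian integration by parts, $E[Z\cdot Y(Z)]=E\operatorname{div}Y(Z)$. It holds for smooth vector fields $Y$ such that $Y$ and $\operatorname{div}Y$ grow at most polynomially, which is true of the three fields below. Write $\beta(x)=x\cdot\nabla u(x)$, and evaluate all functions at $Z$. Expanding the square gives
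$$Q(K)=E\big[\beta^2+2(|Z|^2-p)\beta\big].$$

First take $Y=(|x|^2-p+1)\nabla u$. By (3.3),
$$E\big[(|Z|^2-p+1)\beta\big]=E\big[2\beta-(|Z|^2-p+1)(|\nabla u|^2+\beta)\big].$$
Hence $2E[(|Z|^2-p)\beta]=-E[(|Z|^2-p+1)|\nabla u|^2]$, and
$$Q(K)=E\big[\beta^2-|Z|^2|\nabla u|^2+(p-1)|\nabla u|^2\big].$$

Next take $Y=\beta\nabla u-|\nabla u|^2x$. Here
$$x\cdot Y=\beta^2-|x|^2|\nabla u|^2,\qquad\operatorname{div}Y=\beta\Delta u-x\cdot H\nabla u-(p-1)|\nabla u|^2.$$
It follows that $Q(K)=E[Z\cdot(\Delta u\,\nabla u-H\nabla u)]$.

Finally take $Y=\Delta u\,\nabla u-H\nabla u$. As in the classical Bochner identity, the third derivatives cancel and $\operatorname{div}Y=(\operatorname{tr}H)^2-\operatorname{tr}H^2$. This proves (3.4).

If $q\le1$, then $H$ has rank at most one and $Q(K)=0$. If $q\ge2$, reduce to $p=q$ and take $x=sw$ with $w\in B$. Under $E_x$, the density of $\zeta=s\eta$ is proportional to $\exp\{w\cdot\zeta-|\zeta|^2/(2s^2)\}1_K(\zeta)$. By (3.1), its second moment has a finite limit as $s\to\infty$. Thus $H(sw)\to-I$. The continuous nonnegative integrand in (3.4) is therefore positive on an open set. ∎

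Theorems 2.3, 3.1 and 3.3, together with Lemma 3.2, prove Theorem 1.2.

**Example 3.1.** For $K=[0,\infty)^p$ we have $u(x)=\sum\ln\Phi(x_i)$. Under $L_1$,
$$R_m(K)-\rho_m\sim\frac{p(p-1)}{4m^2}\left(\int_{-\infty}^{\infty}\frac{x\,\gamma(x)^2}{\Phi(x)}\,dx\right)^2\qquad(p\ge2).$$
So two sign restrictions already destroy minimaxity in large samples.

### 3.3 Partially ordered means

To obtain a sample size threshold which does not depend on $k$, we localize at a face. For any closed convex set $\mathcal C$ with nonempty interior, let $\delta_{\mathcal C}$ be the generalized Bayes estimator for $1_{\mathcal C}(\theta)\,d\theta\,d\sigma/\sigma$.

**Lemma 3.4.** *Let $K_0$ be the tangent cone of $\mathcal C$ at $\theta_0\in\mathcal C$. Then*
$$\liminf_{\sigma\downarrow0}E_{\theta_0,\sigma}L(\delta_{\mathcal C}-\tau)\ge R_m(K_0).$$

*Proof:* Write $X=\theta_0+\sigma Z$ and $S=\sigma e^T$, and fix $(Z,T)$. As in Lemma 1.1, $\delta_{\mathcal C}-\tau=T+c_\sigma$, where $c_\sigma$ is the root of
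$$E\big[L'(T'+c);\ Z+e^{T-T'}Z'\in(\mathcal C-\theta_0)/\sigma\big]=0.$$
The expectation is over an independent copy $(Z',T')$ of $(Z,T)$.

As $\sigma\downarrow0$, the sets $(\mathcal C-\theta_0)/\sigma$ increase to $K_0$ up to a null set. The left side therefore converges, for each $c$, to the left side of (1.1) for $K_0$ at $w=Ze^{-T}$. All these functions are strictly increasing in $c$, so their roots converge. Fatou's lemma completes the proof. ∎

**Corollary 3.5.** *Let the means of $k$ normal populations be restricted by a partial order.*

1. *For any given sample sizes, $\delta_K$ is minimax under all losses satisfying (C1) and (C2) if and only if at most one pair of populations is comparable.*
2. *Let $L$ satisfy (C1) and (C3), and let all sample sizes equal $n$. There is an $m_0$, depending only on $L$, such that $\delta_K$ is not minimax whenever at least two pairs are comparable and $k(n-1)\ge m_0$.*

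*Proof:* The cone has nonempty interior because the order has a linear extension. One comparable pair gives a half-space. Two distinct pairs give constraints with linearly independent normals, so $q\ge2$. Part 1 now follows from Theorem 1.2.

For part 2, a polyhedral cone with $q\ge2$ has a face of codimension two, and this face lies in exactly two facets. At a relative interior point of the face, the tangent cone is an intersection of two half-spaces with normals of the form $e_j-e_i$. It is therefore the product of a subspace and a planar wedge of angle $\pi/3$, $\pi/2$ or $2\pi/3$. By Lemma 3.2 and Theorem 3.3, we can choose $m_0$ so that $R_m>\rho_m$ for all three wedges and all $m\ge m_0$. Now apply Lemma 3.4. ∎

**Remark 3.1.** By Lemma 3.4, parts 2 and 3 of Theorem 1.2 extend to every such set $\mathcal C$ having a tangent cone with $q\ge2$. This includes all convex polyhedra with nonempty interior other than $\mathbb R^p$, half-spaces and slabs.

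## 4. A large number of populations

For fixed $K$, the excess risk at the origin is of order $m^{-2}$. We now show that the harm is much greater when the number of ordered means grows. Let $\Pi$ denote projection onto $K$, so that
$$|\Pi x|=\sup\{x\cdot\eta:\eta\in K,\ |\eta|\le1\}.$$

The next lemma bounds the derivative of the log-posterior. Finocchio and Schmidt-Hieber [4] used such a derivative bound to prove inconsistency of the variance posterior under proper i.i.d. priors on unrestricted means. In their setting the uniform prior is consistent.

**Lemma 4.1.** *For $b>0$, put*
$$A_b^-=S^2+|X|^2-\frac{(1+b)^2}{4b}|\Pi X|^2,\qquad A_b^+=S^2+|X|^2+\frac1{4b}|\Pi(-X)|^2.$$
*Then*
$$\tfrac12\ln A_b^-+d_{m+bp}\ \le\ \delta_K\ \le\ \tfrac12\ln A_b^++d_{m-bp}.$$
*The first inequality requires $A_b^->0$ and the second requires $m>bp$. In each case, (C2) is assumed at the indicated degrees of freedom.*

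*Proof:* Put $\alpha(y)=y\cdot E_y\eta$. By (3.3) and the arithmetic–geometric mean inequality,
$$\alpha\le|\Pi y|\sqrt{p+\alpha}\le\frac b{1+b}(p+\alpha)+\frac{1+b}{4b}|\Pi y|^2.$$
If $\alpha<0$, then similarly $-\alpha\le|\Pi(-y)|\sqrt p\le bp+|\Pi(-y)|^2/(4b)$. Hence
$$-bp-\frac{|\Pi(-y)|^2}{4b}\ \le\ \alpha(y)\ \le\ bp+\frac{(1+b)^2}{4b}|\Pi y|^2.$$

Up to a constant, the log-posterior density of $\tau$ is $-m\tau-\frac12S^2e^{-2\tau}+u(Xe^{-\tau})$. Its derivative is
$$-m+(S^2+|X|^2)e^{-2\tau}-\alpha(Xe^{-\tau}),$$
which lies between $-(m+bp)+A_b^-e^{-2\tau}$ and $-(m-bp)+A_b^+e^{-2\tau}$.

For fixed data, these two bounds are the logarithmic derivatives of the densities of $\frac12\ln A_b^--T_{m+bp}$ and $\frac12\ln A_b^+-T_{m-bp}$. The posterior thus lies between these laws in likelihood ratio order, and hence in stochastic order. Since $L'$ is increasing, the Bayes actions are ordered in the same way. ∎

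**Theorem 4.2.** *Let $\mu_1\le\dots\le\mu_k$, with a fixed number $n\ge2$ of observations from each population. Assume (C1) and (C3). Put $v_k=n\sum_i(\mu_i-\bar\mu)^2/(k\sigma^2)$ and let $k\to\infty$.*

1. *If $v_k\le v$ for some constant $v>0$, then $\delta_K$ is inconsistent, and*
$$\delta_K-\tau\ge\frac12\ln\Big(1+\frac1{n(2+v)-2}\Big)-o_P(1).$$
2. *If $v_k\to0$, then $\delta_K-\tau\to\frac12\ln\frac n{n-1}$ in probability.*

*Proof:* By equivariance we take $\sigma=1$ and $\bar\mu=0$. Then $p=k$, $m=k(n-1)$ and $|\theta|^2=kv_k$. For the monotone cone, $E|\Pi Z|^2=\sum_{j=1}^k1/j$; see [1]. It follows that
$$|\Pi(\pm X)|\le|\theta|+|\Pi(\pm Z)|=\sqrt{kv_k}+o_P(\sqrt k).$$
Also $S^2+|X|^2=k(n+v_k+o_P(1))$, and $d_\nu+\frac12\ln\nu\to0$ by Lemma A.1. In particular,
$$\frac{A_b^-}k\ge n-\frac{(1-b)^2}{4b}\,v_k-o_P(1),\qquad\frac{m+bp}k=n-1+b.$$

For part 1, take $b=v/(2+v)$. The first quantity is then at least $n-1/(2+v)-o_P(1)$, and the second equals $n-2/(2+v)$. Lemma 4.1 gives the claim.

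For part 2, Lemma 4.1 gives, for each $b\in(0,1)$,
$$\tfrac12\ln\frac n{n-1+b}-o_P(1)\le\delta_K-\tau\le\tfrac12\ln\frac n{n-1-b}+o_P(1).$$
Now let $b\downarrow0$. ∎

**Remark 4.1.** In this setting $\delta_0$ is consistent, while the error of the unrestricted maximum likelihood estimator tends to $-\frac12\ln\frac n{n-1}$, as found by Neyman and Scott [17]. The restricted maximum likelihood estimator is $\frac12\ln(A_1^-/(kn))$, which is consistent when $v_k\to0$. Thus the same correct prior information removes the asymptotic error of maximum likelihood and gives the Bayes estimator an equal and opposite one.

## 5. Confidence interval estimation

We return to two populations and the notation of Section 2. Intervals for a normal variance with improved coverage go back to Cohen [3]; see also [7, 20]. We show that the restricted uniform prior produces such an interval for $\tau$.

The posterior density of $\ln s-\tau$ is proportional to $g_w(t)=f_m(t)\Phi(we^t)$. With $y=we^t$,
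$$(\ln g_w)'(t)=m-e^{2t}+y\,\gamma(y)/\Phi(y).$$
The function $\gamma/\Phi$ is positive and decreasing. So this derivative is strictly decreasing in $t$ when $w\le0$, and its product with $e^{-2t}$ is strictly decreasing when $w>0$. Hence $g_w$ is strictly unimodal.

Fix $l>0$, and in this section put
$$N_c(w)=g_w(l-c)-g_w(-l-c).$$
By unimodality, this has a unique root $c=\phi(w)$ and has the sign of $c-\phi(w)$. The highest posterior density interval of length $2l$ is $J_K=[\ln S+\phi(W)\pm l]$. The best equivariant interval of that length is $J_0=[\ln S+d\pm l]$, where $d=\phi(0)$.

**Theorem 5.1.** *For every $m\ge1$ and $l>0$, we have $P(\tau\in J_K)\ge P(\tau\in J_0)$ whenever $\mu_1\le\mu_2$. Equality holds if and only if $\mu_1=\mu_2$.*

*Proof:* We have $N_c(-\infty)=0$ and $N_c(\infty)=2N_c(0)$. For positive constants $C_1,C_2$ depending on $c$,
$$N_c'(w)=C_1\gamma(we^{l-c})-C_2\gamma(we^{-l-c}).$$
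Thus $e^{w^2e^{-2c}/2}N_c'(w)$ decreases strictly to $-\infty$ in $w^2$. These are the properties used in Lemma 2.2. So the sets $I_c$, defined with $d$ in place of $d_m$, have the same form, and $N_c$ vanishes at their ends.

Let $p_\theta(t,w)$ be the joint density of $(T,W)$. The difference of the coverage probabilities is
$$\int_{\mathbb R}\int_{\phi(w)}^{d}\big[p_\theta(l-c,w)-p_\theta(-l-c,w)\big]\,dc\,dw=\int_{-\infty}^dD_\theta(c)\,dc-\int_d^\infty D_\theta(c)\,dc,$$
where now
$$D_\theta(c)=\int_{I_c}p_\theta(l-c,w)\,dw-\int_{I_c}p_\theta(-l-c,w)\,dw.$$
At $\theta=0$ this is the increment of $N_c$ over $I_c$, so it is zero. For $\theta>0$ and nonempty $I_c$, it is therefore a positive multiple of $r_c(l-c)-r_c(-l-c)$, with $r_c$ as in (2.1). This is positive for $c<d$ and negative for $c>d$. ∎

**Remark 5.1.** The stochastic ordering in Lemma 4.1 shows that the lower bound in Theorem 4.2 also holds for every fixed posterior quantile. In the setting of that theorem, the coverage of every equal-tailed credible interval of fixed level tends to zero.

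## 6. Concluding remarks

Restricting the uniform prior to a convex cone improves entropy estimation under all convex losses exactly when the cone is a half-space. For simply ordered means, this separates two populations from three or more. Under a fixed smooth loss, the leading excess risk at the origin is given by (3.4). It is positive as soon as the restriction reduces the posterior variance of the mean in two directions at once.

Some questions remain. The threshold $m_0$ in Corollary 3.5 is not explicit, so under quadratic loss finitely many balanced designs with $k\ge3$ are undecided. We have not treated a two-sided bound on $\mu_2-\mu_1$ or convex sets with smooth boundary. Finally, the estimator of Theorem 2.3 is not admissible: since $\phi(0)=d_m>d_{m+1}$, the truncation in Theorem 2.2 of [16] improves it further.

## Appendix

Put $U_\nu=T_\nu-\frac12\ln\nu$ and $\xi_\nu=T_\nu+d_\nu$.

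**Lemma A.1.** *Assume (C1) and (C3).*

1. *As $\nu\to\infty$, $\sqrt\nu\,(d_\nu+\frac12\ln\nu)\to0$.*
2. *Let $G_m$ and $G$ be positive $C^1$ functions on $\mathbb R$. Suppose that $G_m\to G$ and $G_m'\to G'$ locally uniformly, and that $G_m(t)+|G_m'(t)|\le Ce^{C|t|}$. Then the root $c_m$ of $E[L'(T_m+c)G_m(U_m)]=0$ satisfies*
$$2m(c_m-d_m)\to-G'(0)/G(0).$$

*Proof:* We have $Ee^{sU_\nu}=(2/\nu)^{s/2}\,\Gamma(\frac{\nu+s}2)/\Gamma(\frac\nu2)$. By Stirling's formula, the moment generating function of $\sqrt{2\nu}\,U_\nu$ converges everywhere to that of $N(0,1)$. In particular, $E[|\sqrt\nu\,U_\nu|^je^{C|U_\nu|}]$ is bounded for large $\nu$, for all fixed $j$ and $C$. By (C3), $|L'(t)|\le C|t|e^{C|t|}$, and $L'(t)/t\to\kappa$ as $t\to0$. These bounds give uniform integrability in the limits below.

For each $t$, $\sqrt\nu\,EL'(U_\nu+t/\sqrt\nu)\to\kappa t$. The left side is increasing in $t$, so its root tends to zero. This proves part 1, and also shows that $\sqrt m\,(\xi_m-U_m)\to0$.

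For part 2, since $EL'(\xi_m)=0$,
$$\begin{aligned}2mE\big[L'(\xi_m+\tfrac t{2m})G_m(U_m)\big]={}&2mE\big[\{L'(\xi_m+\tfrac t{2m})-L'(\xi_m)\}G_m(U_m)\big]\\&+2mE\big[L'(\xi_m)\{G_m(U_m)-G_m(0)\}\big].\end{aligned}$$
By the mean value theorem, the first term tends to $\kappa tG(0)$ and the second to $\kappa G'(0)$. Monotonicity in $t$ again gives convergence of the root. ∎

**Proof of Lemma 3.2.** Let $\theta=0$ and $\sigma=1$. By spherical symmetry,
$$T+\tfrac12\ln(1+|W|^2)=\tfrac12\ln(S^2+|X|^2)$$
is distributed as $T_{m+p}$ and is independent of $W$. Define $h_m(t)=EL(\xi_{m+p}+t)-\rho_{m+p}$ and
$$Y_m=2m\big[\phi(W)-d_{m+p}-\tfrac12\ln(1+|W|^2)\big].$$
Define $Y_m^0$ in the same way, with $d_m$ in place of $\phi(W)$. Conditioning on $W$ gives
$$R_m(K)-\rho_m=Eh_m\Big(\frac{Y_m}{2m}\Big)-Eh_m\Big(\frac{Y_m^0}{2m}\Big).\tag{A.1}$$

We first find the pointwise limits. Take $X=Z$, and realize $S^2$ as the $m$th partial sum of independent $\chi_1^2$ variables. Then $\sqrt m\,W\to Z$ almost surely. Lemma A.1 with $G_m(t)=e^{\pm pt}$ gives
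$$2m(d_{m\pm p}-d_m)\to\mp p.\tag{A.2}$$
Since $\nabla M$ is bounded, Lemma A.1 also applies, for almost every realization, with $G_m(t)=M(\sqrt m\,We^t)$. It gives $2m(\phi(W)-d_m)\to-Z\cdot\nabla u(Z)$. Hence, almost surely,
$$Y_m\to p-|Z|^2-Z\cdot\nabla u(Z),\qquad Y_m^0\to p-|Z|^2.$$

We have $h_m(0)=h_m'(0)=0$. For large $m$, $0\le h_m''(t)\le Ce^{C|t|}$, and $h_m''(t)\to\kappa$ as $m\to\infty$ and $t\to0$. Therefore $8m^2h_m(y_m/(2m))\to\kappa y^2$ whenever $y_m\to y$, and $0\le h_m(t)\le Ct^2e^{C|t|}$.

It remains to pass to expectations. Lemma 4.1 with $b=1$ gives
$$d_{m+p}\le\phi(W)\le d_{m-p}+\tfrac12\ln\big(1+\tfrac54|W|^2\big).$$
Together with (A.2), this shows that $|Y_m|$ and $|Y_m^0|$ are at most $C+m\ln(1+|W|^2)$. After multiplication by $m^2$, both integrands in (A.1) are thus at most $C(1+m|W|^2)^C$. Every fixed moment of $m|W|^2=|Z|^2\,m/S^2$ is bounded for large $m$, so these quantities are uniformly integrable. Consequently
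$$\frac{8m^2}\kappa\big(R_m(K)-\rho_m\big)\to E\big(|Z|^2-p+Z\cdot\nabla u(Z)\big)^2-E\big(|Z|^2-p\big)^2=Q(K).\qquad∎$$

## References

1. Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 224–294.
2. Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. *Ann. Statist.* 2, 21–38.
3. Cohen, A. (1972). Improved confidence intervals for the variance of a normal distribution. *J. Amer. Statist. Assoc.* 67, 382–387.
4. Finocchio, G. and Schmidt-Hieber, J. (2020). Bayesian variance estimation in the Gaussian sequence model with partial information on the means. *Electron. J. Stat.* 14; arXiv:1904.04525.
5. Gupta, R. D. and Singh, H. (1992). Pitman nearness comparisons of estimates of two ordered normal means. *Austral. J. Statist.* 34, 407–414.
6. Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* 67, 285–288.
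7. Iliopoulos, G. and Kourouklis, S. (1998). On improved interval estimation for the generalized variance. *J. Statist. Plann. Inference* 66, 305–320.
8. Katz, M. W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.* 32, 136–142.
9. Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28, 573–601.
10. Kourouklis, S. (2026). Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460.
11. Kubokawa, T. (1994). A unified approach to improving equivariant estimators. *Ann. Statist.* 22, 290–299.
12. Kubokawa, T. (2012). Minimax estimation of linear combinations of restricted location parameters. *IMS Collections* 8, 24–41.
13. Kubokawa, T. and Strawderman, W. E. (2011). A unified approach to non-minimaxity of sets of linear combinations of restricted location estimators. *J. Multivariate Anal.* 102, 1429–1444.
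14. Marchand, É. and Strawderman, W. E. (2012). A unified minimax result for restricted parameter spaces. *Bernoulli* 18, 635–643.
15. Misra, N., Singh, H. and Demchuk, E. (2005). Estimation of the entropy of a multivariate normal distribution. *J. Multivariate Anal.* 92, 324–342.
16. Mondal, S. and Patra, L. K. (2026). Estimation of the entropy of normal populations under prior information. arXiv:2603.07971.
17. Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.
18. Patra, L. K., Kumar, S. and Petropoulos, C. (2021). Minimax estimation of the common variance and precision of two normal populations with ordered restricted means. *Statist. Papers* 62, 209–233.
19. Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.
20. Shorrock, G. (1990). Improved confidence intervals for a normal variance. *Ann. Statist.* 18, 972–980.
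21. Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16, 155–160.
22. Tripathy, M. R., Kumar, S. and Pal, N. (2013). Estimating common standard deviation of two normal populations with ordered means. *Stat. Methods Appl.* 22, 305–318.
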